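\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\fF}{{\mathfrak F}}
\newcommand{\fN}{{\mathfrak N}}
\newcommand{\fS}{{\mathfrak S}}
\newcommand{\fW}{{\mathfrak W}}
\newcommand{\NS}{\mathtt{NS}}
\newcommand{\SNS}{\mathtt{SNS}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Sharp Exponents for Nonsignalling Multiprover\\ Parallel Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

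\begin{abstract}
If an $m$-prover game has sub-nonsignalling value $v$, the probability of winning a fraction $v+\nu$ of $n$ parallel copies is known to be at most $\exp(-n\nu^2/C_m)$ with $C_m=O(4^m)$. We show that the best constant is exactly $2\binom{m}{\lfloor m/2\rfloor}-2$ when the copies are played by nonsignalling provers, and is $2^{m+1}-O(m)$ when they are played by sub-nonsignalling provers. More generally, for every $v$ and every threshold above it, we find the worst-case exponent exactly in the first case and within a factor $1+O(m2^{-m})$ in the second. We also give single-letter formulas for both exponents of every finite game.
\end{abstract}

\section{Introduction}
A parallel repetition theorem bounds the probability that separated provers win many copies of a game played at once. Raz~\cite{Raz98} proved exponential decay for two classical provers, and Holenstein~\cite{Hol09} for two nonsignalling provers. For any number of classical provers, exponential decay at a game-dependent rate was established recently (see~\cite{Mit26}). For three or more nonsignalling provers it can fail~\cite{HY19}. The general positive result in that setting is due to Lancien and Winter~\cite{LW16}: the probability of exceeding the \emph{sub-nonsignalling} value by $\nu$ is at most $\exp(-n\nu^2/C_m)$, where $C_m=O(4^m)$ for $m$ provers. Tyagi and Watanabe~\cite{TW19} gave an information theoretic proof of this theorem, with a constant of the same order. To our knowledge, this order has not been improved since.

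In this paper we determine the correct rate. For games of sub-nonsignalling value at most $v$, we show that the worst-case exponent of the probability that nonsignalling provers win a fraction $\Delta>v$ of the copies is the binary divergence $d(\Delta/L\,\|\,v/L)$ with $L=\binom{m}{\lfloor m/2\rfloor}$. For sub-nonsignalling provers, the worst-case exponent lies between the values of this expression at $L=2^m-2$ and at $L=2^m-m$. These bounds come from single-letter formulas for the exact exponents of an arbitrary finite game. The formulas also yield bounds for games of small nonsignalling value that make no reference to sub-nonsignalling strategies.

Our starting point is the change of measure and tensorization argument of~\cite{TW19,TW20}, which we apply to chains of coalitions of provers. The main gain comes from the way we return to a single copy of the game. We take a pointwise minimum of information projections, and so avoid adding up errors in variational distance.

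Section~\ref{s:two} describes the two-prover case, where the bound is already new. Section~\ref{s:multi} states the general results, the main one being Theorem~\ref{t:main}. The proofs are in Section~\ref{s:proof}, and Section~\ref{s:disc} records what remains open.

\emph{Notation.} Alphabets are finite and logarithms are natural. We write $\cM=\{1,\dots,m\}$ with $m\ge2$, $x_A=(x_i,i\in A)$ for $A\subseteq\cM$, and $x=x_\cM$. Omitting responses from the argument of a function $S(u|x)$ means summing over them, so that $S(u_A|x)=\sum_{u_{A^c}}S(u|x)$. The measure $P(x)S(u|x)$ is denoted by $PS$. Information measures are written as in~\cite{CK11}, and $d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $L\ge1$ and $0<v\le\Delta\le1$, put
\begin{equation}\label{e:psi}
\psi_L(\Delta,v):=d\Big(\frac\Delta L\Big\|\frac vL\Big)=\int_v^\Delta\frac{\Delta-t}{t(L-t)}\,dt .
\end{equation}
The two expressions agree at $v=\Delta$ and have the same derivative in $v$. Throughout, $W:=\binom{m}{\lfloor m/2\rfloor}$.

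\section{Sharp Two-Prover Parallel Repetition Theorem}\label{s:two}
A two-prover game $G=(P,\omega)$ is specified by a distribution $P$ on $\cX=\cX_1\times\cX_2$ and a predicate $\omega:\cX\times\cU\to\{0,1\}$, where $\cU=\cU_1\times\cU_2$. A query $X=(X_1,X_2)$ is drawn from $P$. Prover $i$ is shown $X_i$ and replies with $U_i$, and the provers win if $\omega(X,U)=1$. A strategy is a channel $S(u|x)$. It is \emph{nonsignalling} if $S(u_i|x)$ depends on $x$ only through $x_i$, for $i=1,2$. The largest winning probability of such a strategy is $\rho_\NS(G)$.

In the repeated game, $n$ queries are drawn independently from $P$, and each prover sees all $n$ of its queries before it replies. For $0<\Delta\le1$, let $\rho_\NS(G^n,\Delta)$ be the largest probability with which a nonsignalling strategy wins at least $n\Delta$ copies.

Suppose that $\rho_\NS(G)\le1-\ep$. Holenstein~\cite{Hol09} showed that $\rho_\NS(G^n,1)\le(1-\Omega(\ep^2))^n$, and Kempe and Regev~\cite{KR10} showed that the order $\ep^2$ cannot be improved. The best constants we know of are those of~\cite[Theorem 6]{LW16}, namely $(1-\ep^2/27)^n$ for $\Delta=1$ and $\exp(-n\nu^2/33)$ for $\Delta=1-\ep+\nu$. For two provers, our main theorem gives the following.

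\begin{theorem}\label{t:two}
Let $G$ be a two-prover game with $\rho_\NS(G)\le v=1-\ep$, and let $0<v<\Delta\le1$. For every $n\ge1$,
\[
\rho_\NS(G^n,\Delta)\le e^{-n\psi_2(\Delta,v)}\le e^{-n(\Delta-v)^2/2},
\qquad
\rho_\NS(G^n,1)\le(1-\ep^2)^{n/2}.
\]
For every rational $v\in(0,1)$, some game of nonsignalling value $v$ has exponent exactly $\psi_2(\Delta,v)$ for all $\Delta\in(v,1]$.
\end{theorem}

\begin{example}\label{x:two}
The extremal game is simple. Let $X_1,X_2$ be independent and uniform on $\mathbb Z_q$, and fix $\Gamma\subset\mathbb Z_q$ of size $qv/2$. The provers win if $U_1-X_2\in\Gamma$ or $U_2-X_1\in\Gamma$. Without signalling, each of these events has probability $v/2$. To win a fraction $\Delta$ of many copies, the provers make the two events occur on disjoint sets of $n\Delta/2$ copies. Either deviation alone has probability about $e^{-n\psi_2(\Delta,v)}$. As we shall see, nonsignalling provers can make the two deviations happen together, and so they pay this price only once.
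\end{example}

\section{Sharp Multiprover Parallel Repetition Theorem}\label{s:multi}
An $m$-prover game $G=(P,\omega)$ and its repetitions are defined in the same way, with $\cX=\prod_{i\in\cM}\cX_i$ and $\cU=\prod_{i\in\cM}\cU_i$. We make no assumption on the support of $P$.

\begin{definition}[Nonsignalling and sub-nonsignalling strategies]
A channel $S(u|x)$ from $\cX$ to $\cU$ belongs to $\cP_\NS$ if, for every $A\subseteq\cM$, the marginal $S(u_A|x)$ depends on $x$ only through $x_A$. A nonnegative function $S(u|x)$ belongs to $\cP_\SNS$~\cite{LW16} if, for every $A\subseteq\cM$, there is a channel $Q_A$ with $S(u_A|x)\le Q_A(u_A|x_A)$ for all $x\in\cX$ and all $u_A$.
\end{definition}

A sub-nonsignalling strategy may have total mass less than one, and the missing mass counts as a loss. Maximizing over the two classes defines $\rho_*(G)$ and $\rho_*(G^n,\Delta)$ for $*\in\{\NS,\SNS\}$. The two values coincide when $m=2$~\cite[Lemma 2]{LW16}. We study the exponents
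\[
E_*(G,\Delta):=\lim_{n\to\infty}-\frac1n\log\rho_*(G^n,\Delta)\in[0,\infty],
\]
whose existence is part of Theorem~\ref{t:exact} below.

When $P$ has full support, $\rho_\NS(G)<1$ implies exponential decay~\cite{BFS14,ARV16}. In general, Holmgren and Yang~\cite{HY19} showed that $\rho_\NS(G^n,1)$ decays exponentially if $\rho_\SNS(G)<1$ and stays bounded away from zero otherwise. The sub-nonsignalling value is therefore the natural parameter for both classes. The quantitative bound that we improve is the following.

\begin{theorem}[{\cite[Theorem 4]{LW16}, \cite[Theorem 4]{TW19}}]\label{t:old}
There is a constant $C_m=O(4^m)$ such that, for every $m$-prover game $G$, every $n\ge1$ and every $\nu>0$ with $\rho_\SNS(G)+\nu\le\Delta\le1$,
\begin{equation}\label{e:old}
\rho_\SNS(G^n,\Delta)\le\exp(-n\nu^2/C_m).
\end{equation}
\end{theorem}

The constant in~\cite{LW16} is $5(2^{m+1}-3)^2$. Our main result replaces the exponent in~\eqref{e:old} by one that is optimal for nonsignalling provers and asymptotically optimal in $m$ for sub-nonsignalling provers.

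\begin{theorem}\label{t:main}
Let $G$ be an $m$-prover game with $\rho_\SNS(G)\le v$, and let $0<v<\Delta\le1$. For every $n\ge1$,
\begin{align}
\rho_\SNS(G^n,\Delta)&\le\exp\big(-n\,\psi_{2^m-2}(\Delta,v)\big),\label{e:mainSNS}\\
\rho_\NS(G^n,\Delta)&\le\exp\big(-n\,\psi_{W}(\Delta,v)\big).\label{e:mainNS}
\end{align}
Conversely, for every $m\ge2$ and every rational $v\in(0,1)$, there are $m$-prover games $G_1,G_2$ of sub-nonsignalling value $v$ such that, for all $\Delta\in(v,1]$,
\begin{equation}\label{e:tight}
E_\SNS(G_1,\Delta)\le\psi_{2^m-m}(\Delta,v),
\qquad
E_\NS(G_2,\Delta)=\psi_W(\Delta,v).
\end{equation}
\end{theorem}

By continuity in $v$, the infimum of $E_\NS(G,\Delta)$ over games with $\rho_\SNS(G)\le v$ equals $\psi_W(\Delta,v)$ for all real $0<v<\Delta\le1$. By~\eqref{e:psi}, the two bounds on the corresponding infimum of $E_\SNS$ are within a factor $(2^m-3)/(2^m-m-1)$ of each other, uniformly in $v$ and $\Delta$.

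\begin{corollary}\label{c:const}
Let $C_m^\SNS$ be the least constant for which Theorem~\ref{t:old} holds. Let $C_m^\NS$ be the least constant for which it holds with $\rho_\NS(G^n,\Delta)$ on the left of~\eqref{e:old}. Then
\[
2(2^m-m-1)\le C_m^\SNS\le2(2^m-3),
\qquad
C_m^\NS=2(W-1).
\]
\end{corollary}

For three provers, the constant $845$ of~\cite{LW16} thus becomes $10$, and it becomes $4$ for nonsignalling provers. Both $G_1$ and $G_2$ belong to the following family, which contains Example~\ref{x:two}. Games in which a prover guesses another's query are a familiar obstacle to parallel repetition; see Feige~\cite{Fei91}, and Chung, Wu and Yuen~\cite{CWY15}, who used such a game to show that the rate must depend on the number of provers.

\begin{example}[Coalition guessing game]\label{x:guess}
Fix a rational $v\in(0,1)$ and a distribution $(p_\ell)$ on $\{1,\dots,m-1\}$. For each $\ell$, fix a family $\cH_\ell$ of $h_\ell\ge1$ subsets of $\cM$, each of size $\ell$. Choose $q$ so that every $qv/h_\ell$ is an integer, and fix $\Gamma_\ell\subset\mathbb Z_q$ of that size.

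The verifier draws a level $\ell$ from $(p_\ell)$ and independent uniform secrets $Y_A\in\mathbb Z_q$, $A\in\cH_\ell$. Prover $i$ is told $\ell$ and every $Y_A$ with $i\notin A$. It returns a share $U_{i,A}\in\mathbb Z_q$ for each $A\in\bigcup_k\cH_k$ with $i\in A$. The provers win if
\[
Z_A:=\sum_{i\in A}U_{i,A}-Y_A\in\Gamma_\ell\quad\text{for at least one }A\in\cH_\ell .
\]
\end{example}

The bounds in Theorem~\ref{t:main} rest on exact formulas for each game. For a permutation $\pi$ of $\cM$, write $\pi[r]=\{\pi(1),\dots,\pi(r)\}$.

\begin{theorem}\label{t:exact}
For every $m$-prover game $G$ and every $0<\Delta\le1$, both exponents exist and
\begin{align}
E_\SNS(G,\Delta)&=\min_T\Big[D(T_X\|P)+\max_{A\subsetneq\cM}I(U_A\wedge X_{A^c}|X_A)\Big],\label{e:ESNS}\\
E_\NS(G,\Delta)&=\min_T\Big[D(T_X\|P)+\max_\pi\sum_{r=1}^{m-1}I(U_{\pi[r]}\wedge X_{\pi(r+1)}|X_{\pi[r]})\Big].\label{e:ENS}
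\end{align}
Here $T$ ranges over the distributions of $(X,U)$ with $\Ex_T[\omega]\ge\Delta$, and $\min\emptyset=\infty$. There is a constant $b=b(G,\Delta)$ such that, for $*\in\{\NS,\SNS\}$ and every $n\ge1$,
\[
(n+1)^{-b}e^{-nE_*(G,\Delta)}\le\rho_*(G^n,\Delta)\le e^{-nE_*(G,\Delta)}.
\]
Moreover, $E_\SNS\le E_\NS\le(m-1)E_\SNS$, and the factor $m-1$ cannot be lowered.
\end{theorem}

The inequality ``$\ge$'' in~\eqref{e:ESNS} is implicit in~\cite{TW19}. The sum in~\eqref{e:ENS} is a directed information in the sense of Massey~\cite{Mas90}, from earlier responses to later queries, with the provers arranged in the order $\pi$.

Our last result involves only nonsignalling values.

\begin{theorem}\label{t:small}
Let $G$ be an $m$-prover game and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $0<v<\Delta\le1$ and $\rho_\NS(G)\le v/m!$, then $\rho_\NS(G^n,\Delta)\le\exp(-n\psi_{m!}(\Delta,v))$.
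\item[(b)] With $K_m=(m!)^{3m+2}$, we have $\rho_\NS(G^n,1)\le\big(K_m\,\rho_\NS(G)^{1/W}\big)^n$. No power larger than $1/W$ is valid for all games, whatever constant replaces $K_m$.
\end{enumerate}
\end{theorem}

The closest earlier result is that of Holden and Kalai~\cite[Theorem 4.2]{HK20}. They showed that $\rho_\SNS(G)\ge1-2^{-cm^2}$ implies $\rho_\NS(G)\ge2^{-c'm^2}$ for absolute constants $c,c'$, and they obtained the lower bound $m^{-3m}$ under a further restriction on the missing mass. Together with Theorem~\ref{t:old}, this already gives exponential decay for games of small enough nonsignalling value. Part (a) covers every value below $1/m!$, and part (b) gives the optimal dependence on the value as it tends to zero.

\section{Proofs of the Theorems}\label{s:proof}
We treat both classes of strategies through one relaxation, indexed by a family of chains of coalitions. We first find the exact exponent of this relaxation and bound it in terms of the number of chains. We then show that the relaxation by all maximal chains is within a factor $m!$ of the nonsignalling value. Finally, we analyze Example~\ref{x:guess} and assemble the theorems.

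A \emph{chain} is a sequence $c=(A_0,\dots,A_k)$ with $\emptyset=A_0\subsetneq\dots\subsetneq A_k=\cM$. It is \emph{maximal} if $k=m$. Let $\cK_c$ be the set of channels $R(u|x)$ such that $R(u_A|x)$ depends on $x$ only through $x_A$, for every $A\in c$. For a nonempty family $\fF$ of chains, define
\[
\cP_\fF:=\{S\ge0:\text{ for each }c\in\fF\text{ there is }R_c\in\cK_c\text{ with }S\le R_c\text{ pointwise}\}.
\]
Define $\rho_\fF(G)$ and $\rho_\fF(G^n,\Delta)$ by maximizing over this class on the appropriate alphabets. We use three families:
\begin{itemize}
\item $\fS$ consists of the $2^m-2$ chains $(\emptyset,A,\cM)$.
\item $\fN$ consists of all $m!$ maximal chains.
\item $\fW\subseteq\fN$ consists of $W$ maximal chains that together contain every subset of $\cM$.
\end{itemize}
The last family exists because the subsets of $\cM$ can be partitioned into $W$ nested sequences~\cite{BTK51}, and each of these extends to a maximal chain. We have
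\begin{equation}\label{e:incl}
\cP_\NS\subseteq\cP_\fN\subseteq\cP_\fW\subseteq\cP_\fS=\cP_\SNS .
\end{equation}
Only $\cP_\SNS\subseteq\cP_\fS$ needs comment. Given $S\in\cP_\SNS$ and $A$, a dominating channel is $Q_A(u_A|x_A)\cdot S(u|x)/S(u_A|x)$, where the ratio is replaced by the uniform distribution of $u_{A^c}$ if its denominator vanishes.

Call a distribution $T$ of $(X,U)$ \emph{admissible} if $T_X\ll P$. For such $T$ and a chain $c=(A_0,\dots,A_k)$, put
\begin{align}
J_c(T)&:=D(T_X\|P)+\sum_{r=0}^{k-1}I(U_{A_r}\wedge X_{A_{r+1}}|X_{A_r})\label{e:J}\\
&\phantom{:}=\Ex_T\Big[\log\frac1{P(X)}\Big]-\sum_{r=0}^{k-1}H(X_{A_{r+1}}|X_{A_r},U_{A_r}).\label{e:J2}
\end{align}
The second form follows from $\sum_rH(X_{A_{r+1}}|X_{A_r})=H(X)$. Define
\[
e_\fF(G,\Delta):=\min\Big\{\max_{c\in\fF}J_c(T):\ T\text{ admissible},\ \Ex_T[\omega]\ge\Delta\Big\}.
\]
By compactness and continuity, the minimum is attained whenever some $T$ is feasible. The right-hand sides of~\eqref{e:ESNS} and~\eqref{e:ENS} are $e_\fS(G,\Delta)$ and $e_\fN(G,\Delta)$, respectively.

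The first lemma identifies $J_c(T)$ as a divergence from $\cK_c$. On the support of $T$, we write $\imath(Y\wedge Z|V)=\log\frac{T(Y|Z,V)}{T(Y|V)}$ for the information density.

\begin{lemma}\label{l:proj}
For every admissible $T$ and every chain $c$, we have $J_c(T)=\min_{R\in\cK_c}D(T\|PR)$. There is a minimizer $R_c^T$ such that, on the support of $T$,
\begin{equation}\label{e:dens}
\imath_c:=\log\frac{T(X,U)}{P(X)R_c^T(U|X)}=\log\frac{T(X)}{P(X)}+\sum_{r=0}^{k-1}\imath(U_{A_r}\wedge X_{A_{r+1}}|X_{A_r}).
\end{equation}
\end{lemma}
\begin{proof}
A channel belongs to $\cK_c$ if and only if it factors into channels as
\[
R(u|x)=\prod_{r=1}^kR_r(u_{A_r\setminus A_{r-1}}|u_{A_{r-1}},x_{A_r}).
\]
For sufficiency, sum out the factors starting from the last. For necessity, take $R_r=R(u_{A_r}|x)/R(u_{A_{r-1}}|x)$, which depends on $x$ only through $x_{A_r}$. Here and below, undefined conditional distributions are taken to be uniform.

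Let $R_c^T$ have the factors $T_r=T(u_{A_r\setminus A_{r-1}}|u_{A_{r-1}},x_{A_r})$. On the support of $T$ we have $T_r=T(u_{A_r}|x_{A_r})/T(u_{A_{r-1}}|x_{A_r})$, and regrouping the product gives~\eqref{e:dens}. Taking expectations gives $D(T\|PR_c^T)=J_c(T)$. For any $R\in\cK_c$, the difference $D(T\|PR)-J_c(T)=\sum_r\Ex_T[\log(T_r/R_r)]$ is a sum of conditional divergences, and so is nonnegative.
\end{proof}

The upper bound in the next lemma extends the argument of~\cite{TW19} from $\fS$ to arbitrary families of chains. The lower bound shows that this argument loses nothing in the exponent.

\begin{lemma}\label{l:exp}
For every $G$, $\fF$ and $0<\Delta\le1$, there is a constant $b$ such that, for every $n\ge1$,
\[
(n+1)^{-b}e^{-ne_\fF(G,\Delta)}\le\rho_\fF(G^n,\Delta)\le e^{-ne_\fF(G,\Delta)}.
\]
\end{lemma}
\begin{proof}
Let $S\in\cP_\fF$ be a strategy for the repeated game that wins at least $n\Delta$ copies with probability $p>0$. Let $T^{(n)}$ be the restriction of $P^nS$ to this event, divided by $p$. For each $c\in\fF$ there is $R_c\in\cK_c$, on the $n$-fold alphabets, with $T^{(n)}\le P^nR_c/p$. Lemma~\ref{l:proj}, applied with query distribution $P^n$, gives
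\[
J_c(T^{(n)})\le D(T^{(n)}\|P^nR_c)\le\log(1/p).
\]
Let $T$ be the average of the $n$ single-copy marginals of $T^{(n)}$. It is admissible, and $\Ex_T[\omega]\ge\Delta$. The first term of~\eqref{e:J2} for $T^{(n)}$ is $n$ times the first term for $T$. For the other terms, subadditivity, removal of conditioning, and concavity of conditional entropy give
\[
H(X^n_{A_{r+1}}|X^n_{A_r},U^n_{A_r})\le\sum_{j=1}^nH(X_{A_{r+1},j}|X_{A_r,j},U_{A_r,j})\le nH_T(X_{A_{r+1}}|X_{A_r},U_{A_r}).
\]
Hence $nJ_c(T)\le J_c(T^{(n)})\le\log(1/p)$ for all $c\in\fF$, which proves the upper bound.

For the lower bound, we may assume that $e_\fF(G,\Delta)$ is finite and is attained by $T$. Round each probability of $T$ down to a multiple of $1/n$, and place the remaining mass on a winning pair in the support of $T$. The result is an $n$-type $T_n$, supported within the support of $T$, with $\Ex_{T_n}[\omega]\ge\Delta$ and $\|T_n-T\|_1=O(1/n)$. On the simplex of distributions supported within the support of $T$, the function $D(\cdot\|PR_c^T)$ is bounded, and it is smooth near $T$. So there is a constant $a$ such that $D(T_n\|PR_c^T)\le J_c(T)+a/n$ for all $n$ and all $c\in\fF$.

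Now use the strategy $S=\min_{c\in\fF}(R_c^T)^{\otimes n}$, which belongs to $\cP_\fF$. Every sequence in the type class $\mathcal T$ of $T_n$ wins at least $n\Delta$ copies. Each product measure $(PR_c^T)^{\otimes n}$ is constant on $\mathcal T$. The standard estimate for the probability of a type class~\cite[Lemma 2.6]{CK11} therefore gives
\[
(P^nS)(\mathcal T)=\min_{c\in\fF}(PR_c^T)^{\otimes n}(\mathcal T)\ge(n+1)^{-|\cX||\cU|}e^{-ne_\fF(G,\Delta)-a}.\qedhere
\]
\end{proof}

We next compare the exponent with the value of a single copy. The proof of~\cite{TW19} does this through Pinsker's inequality and a sum over all coalitions, which is the source of the factor $4^m$. We instead assign each winning pair to just one chain.

\begin{lemma}\label{l:round}
If $\fF$ consists of $L$ chains, $\rho_\fF(G)\le v$ and $0<v<\Delta\le1$, then $e_\fF(G,\Delta)\ge\psi_L(\Delta,v)$.
\end{lemma}
\begin{proof}
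Let $T$ be admissible with $\Ex_T[\omega]\ge\Delta$, and let $S=\min_{c\in\fF}R_c^T\in\cP_\fF$. Partition the set $\Omega$ of winning pairs $(x,u)$ into sets $\Omega_c$, $c\in\fF$, such that $S=R_c^T$ on $\Omega_c$. Put $\alpha_c=T(\Omega_c)$ and $\beta_c=(PR_c^T)(\Omega_c)$. Then
\[
\sum_c\alpha_c=T(\Omega)\ge\Delta,\qquad\sum_c\beta_c=(PS)(\Omega)\le v.
\]
By Lemma~\ref{l:proj} and data processing, $J_c(T)\ge d(\alpha_c\|\beta_c)$. Joint convexity of $d$ now gives
\[
\max_cJ_c(T)\ge\frac1L\sum_cd(\alpha_c\|\beta_c)\ge d\Big(\frac1L\sum_c\alpha_c\,\Big\|\,\frac1L\sum_c\beta_c\Big)\ge d\Big(\frac\Delta L\Big\|\frac vL\Big).
\]
The last step holds because, on the region $\alpha\ge\beta$, the function $d(\alpha\|\beta)$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.
\end{proof}

To obtain nonsignalling strategies, we let individual provers abort. Conversions of relaxed strategies into nonsignalling ones, at a loss depending only on $m$, go back to~\cite{HY19,HK20}, and we borrow the device of aborting from that line of work. The version below applies to every strategy in $\cP_\fN$, however small its value.

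\begin{lemma}\label{l:complete}
For every $S\in\cP_\fN$ there is $S'\in\cP_\NS$ with $S'\ge S/m!$ pointwise.
\end{lemma}
\begin{proof}
Let $\Phi_j$ denote the operation $\max_{x_j}\sum_{u_j}$ on nonnegative functions. It is monotone, subadditive and positively homogeneous. Define functions $F_A(u_A|x_A)$ by downward recursion:
\[
F_\cM=S/m!,\qquad F_A=\sum_{j\notin A}\Phi_jF_{A\cup\{j\}}\quad(A\subsetneq\cM).
\]
Unfolding the recursion and using subadditivity, we get
\[
F_\emptyset\le\frac1{m!}\sum_\pi\Phi_{\pi(1)}\cdots\Phi_{\pi(m)}S .
\]
For a given $\pi$, let $c=(\pi[0],\dots,\pi[m])$ and choose $R\in\cK_c$ with $S\le R$. The operation $\Phi_{\pi(r)}$ maps the marginal of $R$ on $\pi[r]$ to its marginal on $\pi[r-1]$. Thus $\Phi_{\pi(1)}\cdots\Phi_{\pi(m)}R=1$, and it follows that $F_\emptyset\le1$. Redefine $F_\emptyset:=1$. For all $B\subseteq\cM$, $x$ and $u_B$, we then have
\begin{equation}\label{e:nested}
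\sum_{j\notin B}F_{B\cup\{j\}}(u_B|x_{B\cup\{j\}})\le F_B(u_B|x_B).
\end{equation}

Add a symbol $\bot$ to each response alphabet, and write $\delta_y$ for the point mass at $y$. For each $x\in\cX$, define a signed measure on $\prod_i(\cU_i\cup\{\bot\})$ by
\[
S^\bot(\cdot|x)=\sum_{B\subseteq\cM}\sum_{u_B}F_B(u_B|x_B)\bigotimes_{i\in B}(\delta_{u_i}-\delta_\bot)\otimes\bigotimes_{i\notin B}\delta_\bot .
\]
Summing over the responses outside a set $A$ annihilates every term with $B\not\subseteq A$. Hence the marginal on $A$ depends only on $x_A$, and the total mass is $F_\emptyset=1$.

To check nonnegativity, consider a response that equals $u_A\in\prod_{i\in A}\cU_i$ on $A$ and $\bot$ elsewhere. Its mass is
\[
\sum_{k=0}^{m-|A|}(-1)^k\sigma_k,\qquad\text{where}\quad\sigma_k=\sum_{B\supseteq A,\ |B\setminus A|=k}F_B(u_A|x_B)\ge0.
\]
Summing~\eqref{e:nested} over $u_{B\setminus A}$ and over the sets $B$ that occur in $\sigma_k$ gives $(k+1)\sigma_{k+1}\le\sigma_k$. The $\sigma_k$ are therefore nonincreasing, and the alternating sum is nonnegative.

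Thus $S^\bot$ is a nonsignalling channel, and it equals $S/m!$ on responses with no $\bot$. We obtain $S'$ by letting each prover replace $\bot$ with a fixed response.
\end{proof}

The last lemma concerns the extremal games.

\begin{lemma}\label{l:guess}
Let $G$ be a game of Example~\ref{x:guess}.
\begin{enumerate}
\item[(i)] If every set in $\bigcup_\ell\cH_\ell$ lies on a chain of $\fF$, then $\rho_\fF(G)\le v$.
\item[(ii)] For every $\Delta\in[v,1]$ there is $T$ with $T_X=P$, $\Ex_T[\omega]=\Delta$ and
\[
I(U_B\wedge X|X_B)=\begin{cases}p_\ell\,\psi_{h_\ell}(\Delta,v),&B\in\cH_\ell,\\0,&B\notin\bigcup_\ell\cH_\ell.\end{cases}
\]
\item[(iii)] $\rho_\SNS(G)=v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S\in\cP_\fF$ and $A\in\cH_\ell$. Choose $c\in\fF$ containing $A$, and $R\in\cK_c$ with $S\le R$. Given that the level is $\ell$, the secret $Y_A$ is a function of $X$ that is uniform and independent of $X_A$. Under $PR$ it is therefore also independent of $U_A$, so $Z_A$ is uniform. Hence $PS$ gives mass at most $p_\ell v/h_\ell$ to the event that the level is $\ell$ and $Z_A\in\Gamma_\ell$. Summing over $A$ and $\ell$ proves the claim.

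(ii) Draw $X$ from $P$, and let $\ell$ be the level. Independently of the secrets, mark at most one set in $\cH_\ell$, each with probability $\Delta/h_\ell$. Given the mark, draw the $Z_A$ independently: uniformly from $\Gamma_\ell$ if $A$ is marked, and uniformly from $\mathbb Z_q\setminus\Gamma_\ell$ otherwise. Then, independently for each $A\in\cH_\ell$, draw $(U_{i,A},i\in A)$ uniformly among the vectors with sum $Y_A+Z_A$. Set the shares of the other levels to zero. The provers win exactly when a set is marked, which has probability $\Delta$.

The claim is trivial for $B=\emptyset$. Every other coalition $B$ knows the level, so we compute $I(U_B\wedge X|X_B)$ for each level $\ell$ and average with weights $p_\ell$. Note that any proper subvector of $(U_{i,A},i\in A)$ is uniform, even given $X$, all the $Z$'s and the shares of all other sets. There are three cases.
\begin{itemize}
\item If $|B|>\ell$, then $B$ has a member outside each $A\in\cH_\ell$. So $X_B$ determines $X$, and the information is zero.
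\item If $|B|\le\ell$ and $B\notin\cH_\ell$, then $B$ contains no set of $\cH_\ell$. So $U_B$ is independent of $X$, and the information is again zero.
\item If $B\in\cH_\ell$, then $B$ contains no other set of $\cH_\ell$. So $U_B$ is in bijection with the pair formed by $Y_B+Z_B$ and a uniform vector independent of $(X,Z_B)$. Here $Y_B$ is uniform and independent of $(X_B,Z_B)$, while $Z_B$ is independent of $X$. The information is therefore
\[
H(Y_B+Z_B|X_B)-H(Y_B+Z_B|X)=\log q-H(Z_B)=d\Big(\frac\Delta{h_\ell}\Big\|\frac v{h_\ell}\Big).
\]
\end{itemize}

(iii) Part (i) with $\fF=\fS$ gives $\rho_\SNS(G)\le v$. Part (ii) with $\Delta=v$ gives $e_\fS(G,v)=0$. If we had $\rho_\SNS(G)<v'<v$, Lemma~\ref{l:round} would give $e_\fS(G,v)\ge\psi_{2^m-2}(v,v')>0$, a contradiction.
\end{proof}

We now derive the results of Sections~\ref{s:two} and~\ref{s:multi}.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
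By~\eqref{e:incl} and Lemma~\ref{l:complete}, both applied on the $n$-fold alphabets,
\[
\rho_\SNS(G^n,\Delta)=\rho_\fS(G^n,\Delta),\qquad\frac1{m!}\,\rho_\fN(G^n,\Delta)\le\rho_\NS(G^n,\Delta)\le\rho_\fN(G^n,\Delta).
\]
Lemma~\ref{l:exp} then gives $E_\SNS=e_\fS$, $E_\NS=e_\fN$ and the bounds for finite $n$.

The inequality $E_\SNS\le E_\NS$ follows from~\eqref{e:incl}. For a maximal chain $c$, definition~\eqref{e:J} gives $J_c(T)\le\sum_{r=1}^{m-1}J_{(\emptyset,A_r,\cM)}(T)$, and so $E_\NS\le(m-1)E_\SNS$. To see that this is tight, take Example~\ref{x:guess} with $v<\Delta$, $\cH_\ell=\{\{1,\dots,\ell\}\}$ and $p_\ell=1/(m-1)$. Lemma~\ref{l:guess}(ii) gives $E_\SNS(G,\Delta)\le d(\Delta\|v)/(m-1)$. All the sets $\{1,\dots,\ell\}$ lie on one maximal chain $c$. So Lemmas~\ref{l:guess}(i) and~\ref{l:round} give $E_\NS(G,\Delta)\ge e_{\{c\}}(G,\Delta)\ge d(\Delta\|v)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
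Lemmas~\ref{l:exp} and~\ref{l:round} with $\fF=\fS$ give~\eqref{e:mainSNS}. By~\eqref{e:incl}, we have $\rho_\NS(G^n,\Delta)\le\rho_\fW(G^n,\Delta)$ and $\rho_\fW(G)\le\rho_\SNS(G)\le v$. The same two lemmas with $\fF=\fW$ therefore give~\eqref{e:mainNS}.

For~\eqref{e:tight}, take Example~\ref{x:guess} with $\cH_\ell$ consisting of all sets of size $\ell$, so that $h_\ell=\binom m\ell$. By Lemma~\ref{l:guess}(iii), the sub-nonsignalling value is $v$ for every choice of $(p_\ell)$. Let $T$ be the distribution of Lemma~\ref{l:guess}(ii).

For $G_1$, put $L=2^m-m$ and $p_\ell=(h_\ell-1)/(L-1)$. These weights sum to one because $\sum_{\ell=1}^{m-1}(h_\ell-1)=2^m-m-1$. In particular, $2\le h_\ell\le L$. For $t\le1$, the ratio $(h-1)/(h-t)$ is nondecreasing in $h\ge2$. By~\eqref{e:psi}, this implies $(h_\ell-1)\psi_{h_\ell}(\Delta,v)\le(L-1)\psi_L(\Delta,v)$. Substituting $T$ in~\eqref{e:ESNS}, we get
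\[
E_\SNS(G_1,\Delta)\le\max_\ell p_\ell\,\psi_{h_\ell}(\Delta,v)\le\psi_L(\Delta,v).
\]

For $G_2$, put all the weight on $\ell=\lfloor m/2\rfloor$. A maximal chain $c$ contains exactly one set of this size, and so
\[
J_c(T)\le\sum_{A\in c}I(U_A\wedge X|X_A)=\psi_W(\Delta,v).
\]
Theorem~\ref{t:exact} gives $E_\NS(G_2,\Delta)\le\psi_W(\Delta,v)$, and~\eqref{e:mainNS} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:const} and Theorem~\ref{t:two}]
For $L\ge2$, the function $t(L-t)$ increases on $[0,1]$ to the value $L-1$. Hence~\eqref{e:psi} gives
\[
\psi_L(\Delta,v)\ge\frac{(\Delta-v)^2}{2(L-1)},\qquad\lim_{v\uparrow1}\frac{\psi_L(1,v)}{(1-v)^2}=\frac1{2(L-1)}.
\]
The first relation, combined with~\eqref{e:mainSNS} and~\eqref{e:mainNS} as $v\downarrow\rho_\SNS(G)$, gives the upper bounds on the constants. The second, combined with~\eqref{e:tight} for $\Delta=1$ and rational $v\uparrow1$, gives the lower bounds.

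Theorem~\ref{t:two} is the case $m=2$, in which $W=2$, $\rho_\NS(G)=\rho_\SNS(G)$, and $G_2$ is the game of Example~\ref{x:two}. For $\Delta=1$ we use $\psi_2(1,1-\ep)=-\frac12\log(1-\ep^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Lemma~\ref{l:complete} gives $\rho_\fN(G)\le m!\,\rho_\NS(G)$. Part (a) follows from~\eqref{e:incl} and Lemmas~\ref{l:exp} and~\ref{l:round} with $\fF=\fN$.

For part (b), we may assume that $E:=e_\fN(G,1)$ is finite. Let $T$ attain it, so that $T$ is supported on winning pairs. All expectations below are under $T$. Call a random variable $\xi$ a \emph{density} if $\Ex[e^{-\xi}]\le1$. The constant $0$, the variable $\log(T(X)/P(X))$ and every conditional information density have this property.

Fix $c\in\fN$, and let $A^+$ denote the successor of $A$ in $c$. Consider a chain $c'=(B_0,\dots,B_m)\in\fW$, and let $A=B_a$ and $A'=B_{a'}$ be consecutive among the sets common to $c$ and $c'$. Then $A^+\subseteq A'$. The chain rule for information densities gives
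\begin{align*}
\sum_{r=a}^{a'-1}\imath(U_{B_r}\wedge X_{B_{r+1}}|X_{B_r})
&=\imath(U_A\wedge X_{A^+}|X_A)+\imath(U_A\wedge X_{A'}|X_{A^+})\\
&\quad+\sum_{r=a}^{a'-1}\imath(U_{B_r}\wedge X_{B_{r+1}}|X_{B_r},U_A).
\end{align*}
Indeed, the terms $\imath(U_A\wedge X_{B_{r+1}}|X_{B_r})$ split off from the left-hand side add up to $\imath(U_A\wedge X_{A'}|X_A)$, which we then split at $A^+$.

Substituting these identities in~\eqref{e:dens} writes $\imath_{c'}$ as a sum of at most $3m+1$ densities. They include $\log(T(X)/P(X))$, and also $\imath(U_A\wedge X_{A^+}|X_A)$ for every $A\ne\cM$ common to $c$ and $c'$. Put $\Sigma=\sum_{c'\in\fW}\imath_{c'}$ and $\tau=(3m+1)W$. Every set of $c$ lies on some chain of $\fW$, so every term of $\imath_c$ occurs in this expansion of $\Sigma$. After padding with zeros, $\Sigma-\imath_c$ is thus a sum of $\tau$ densities. Convexity of the exponential gives
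\[
\Ex\big[e^{(\imath_c-\Sigma)/\tau}\big]\le1\qquad\text{for every }c\in\fN .
\]
Since $\Ex[\Sigma]=\sum_{c'\in\fW}J_{c'}(T)\le WE$, Jensen's inequality yields
\[
\Ex\Big[\max_{c\in\fN}\imath_c\Big]\le\Ex[\Sigma]+\tau\log\sum_{c\in\fN}\Ex\big[e^{(\imath_c-\Sigma)/\tau}\big]\le WE+\tau\log m!.
\]
Now use the strategy $\min_{c\in\fN}R_c^T$, and count only its wins on the support of $T$. A second application of Jensen's inequality gives
\[
m!\,\rho_\NS(G)\ge\rho_\fN(G)\ge\Ex\big[e^{-\max_c\imath_c}\big]\ge(m!)^{-\tau}e^{-WE}.
\]
Hence $e^{-E}\le K_m\rho_\NS(G)^{1/W}$, and the bound follows from Theorem~\ref{t:exact}.

Finally, the game $G_2$ of Theorem~\ref{t:main} has $\rho_\NS(G_2)\le v$ and $E_\NS(G_2,1)=\psi_W(1,v)\le\frac1W\log\frac1v$. A bound $(K\rho_\NS(G)^\gamma)^n$ with $\gamma>1/W$ would imply $v^{1/W}\le Kv^\gamma$ for all rational $v\in(0,1)$. This fails for small $v$.
\end{proof}

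\section{Discussion}\label{s:disc}
The difference between the two classes of strategies has a combinatorial explanation. Sub-nonsignalling provers pay for the signalling of the single most expensive coalition, whereas nonsignalling provers pay the total along the most expensive chain. The worst-case rate is accordingly governed by the number of coalitions in the first case and by the size of the largest antichain in the second. Viewing parallel repetition as a multiuser rate-distortion problem with no communication, as suggested in~\cite{TW19}, Theorem~\ref{t:exact} gives its exact strong converse exponent under nonsignalling assistance. Such assistance also leads to single-letter answers in multiuser channel coding~\cite{YJ26}.

Two quantitative questions remain. For $m\ge3$, we have located $C_m^\SNS$ only within an interval of length $2(m-2)$. For three provers, for instance, it lies between $8$ and $10$. Also, we have not optimized the constant $K_m$ in Theorem~\ref{t:small}(b), and that bound is nontrivial only when $\rho_\NS(G)$ is doubly exponentially small in $m$.

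\end{document}
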